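# Subspace Methods with a Learned Surrogate for Federated Learning: An $O(T^{-3/2})$ Rate and Near-optimal Uplink Cost

Claude

*Autonomous unpublished manuscript*

***Abstract*—Limited uplink capacity is a main obstacle to federated learning (FL) of high-dimensional models. For smooth nonconvex losses, the subspace method FL-SSVRG of Shi and Eryilmaz reduces the squared gradient norm at rate $O(1/T)$. MARINA and DASHA have better constants but the same exponent. We show that the exponent can be improved when the server knows the loss function and each data point is stored in $O(H)$ bits. We propose a method in which devices upload only rounded low-dimensional projections of gradients, and the server uses them to learn a surrogate objective. Its rate is $O(T^{-3/2})$ for datasets of any size and heterogeneity. With $n\le d^2$ devices in dimension $d$, it reaches squared gradient norm $\varepsilon$ with $\tilde O(nd+H^{1/3}(nd/\varepsilon)^{2/3})$ uplink bits, compared with the previous $\tilde O(nd+\sqrt n\,d/\varepsilon)$. We then prove a lower bound for gradient-based methods with arbitrary compression and local steps, which matches this cost up to logarithmic factors in high dimension. The price is server computation, which can be exponential in $H$.**

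***Index Terms*—Federated Learning, Communication Efficiency, Subspace Methods, Multiplicative Weights, Lower Bounds**

## I. Introduction

In federated learning, a central server trains a model on data that stay on $n$ edge devices. In each round the server broadcasts its parameters and the devices reply with gradient information. When the dimension $d$ is large and the links are wireless, these replies dominate the communication time.

Shi and Eryilmaz [1] address this problem by letting each device send projections of its gradients onto random subspaces of dimension $l$. Suppose that the losses are $L$-smooth and the initial optimality gap is $\Delta$. Their main result [1, Theorem 2] bounds the expected squared gradient norm of FL-SSVRG after $T$ rounds by $\Delta/(\gamma T)$, where their definition of $\gamma$ gives $\gamma\le l/(4dL)$. The best general guarantees that we know of, those of MARINA [2] and DASHA [3], save a factor of up to $\sqrt n$ and still decay as $1/T$.

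These methods treat the local objectives as black boxes. In the empirical loss problem of [1], however, all devices use one loss function and only the data are private. A stored data point has finitely many possible values, say $e^H$. Each local objective is then an unknown mixture of known functions, and every uploaded projection says something about that mixture. This paper uses that information, with the following results.

- In Section III we propose *Subspace Stochastic Multiplicative Weights for Federated Learning (FL-SSMW)*. Under the smoothness and boundedness assumptions of [1, Theorem 2], its bound is never worse in order than those of [1]–[3]. For finite-precision data and large batches, its rate is $O(T^{-3/2})$. Every transmitted number is rounded to logarithmically many bits.
- In Section IV we show that the dependence of this rate on $T$, $l$, $d$, $n$ and $H$ is optimal up to logarithmic factors among gradient-based methods, when $d$ is at least polylogarithmic in the budgets and $H$ is at least a constant multiple of $d$.

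The table compares the bounds for equal weights and $n\le d^2$, omitting constants.

| Method | Bound after $T$ rounds | Uploaded numbers to reach $\varepsilon$ |
|---|---|---|
| FL-SSVRG [1], at best | $\frac dl\cdot\frac{L\Delta}{T}$ | $ndL\Delta/\varepsilon$ |
| MARINA [2], DASHA [3] | $\big(1+\frac{d}{l\sqrt n}\big)\frac{L\Delta}{T}$ | $nd+\sqrt n\,dL\Delta/\varepsilon$ |
| FL-SSMW | $\big(1+\frac{d}{l^{3/2}\sqrt n}\big)\frac{\sqrt H L\Delta}{T^{3/2}}$ | $nd+H^{1/3}(ndL\Delta/\varepsilon)^{2/3}$ |

### A. Related Works

*1) Subspace and Compression Methods:* Our message format follows [1], with a device-specific projection of a gradient difference and a common projection of a stored full gradient. Accumulating compressed differences of consecutive gradients is the idea of [2], [3]. Overwriting a few coordinates of a gradient estimate appears in SEGA [4]. The recent subspace method of [5] corrects client drift and has rate $O(1/\sqrt T)$ with noisy gradients.

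*2) Surrogates and Online Learning:* A server with a proxy objective can replace $L$ by a Hessian dissimilarity constant [6], [7]. A fixed proxy improves the constant in the $1/T$ rate. One could refine it by uploading more and more raw samples, but this hands over the data. Our surrogate is learned from projections alone.

The learning rule is a sketched form of exponentiated gradient [8]. Running multiplicative weights over all possible data points comes from differential privacy [9], [10]. We take the evaluation of gradients at a random point of each step from [11]. Learning a curvature model online is used in [12] for a different purpose, namely faster single-machine optimization when the Hessian is Lipschitz.

*3) Lower Bounds:* The $1/T$ rate is optimal for black-box objectives [13], [14], [15]. Those bounds do not restrict $H$, so they do not conflict with our rate. Our construction uses the sequential hiding of [13], and its multiscale form is related to that of [15]. Spreading a hidden direction over $n$ components with an exact average appears in [14], which counts oracle calls. We count uplink bits, and we must also fit all hard instances into one alphabet of size $e^H$.

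### B. Notational Convention

We write $\|\cdot\|$ for the Euclidean and operator norms, $A^T$ for a transpose and $\mathrm{KL}$ for relative entropy. Logarithms are natural. The letter $C$ denotes absolute constants that may change between occurrences, and $\tilde O$ hides logarithmic factors.

## II. Problem Formulation

As in [1], the objective is

$$\min_{x\in\mathbb R^d} f(x):=\sum_{i=1}^n w_if_i(x),\qquad f_i(x)=\frac1{m_i}\sum_{j=1}^{m_i}F(x;\xi_{i,j}),\tag{1}$$

where $w_i\ge0$, $\sum_iw_i=1$, and only Device $i$ holds the points $\xi_{i,j}$. We seek $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon$ and count only uplink communication.

The server can evaluate $\nabla F(\cdot;\xi)$ for $\xi$ in a finite set $\mathcal X$, which we call the alphabet. Let $H\ge1$ satisfy $|\mathcal X|\le e^H$. For a distribution $\mu$ on $\mathcal X$, put $F_\mu=\sum_\xi\mu(\xi)F(\cdot;\xi)$.

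## III. Improved Method: FL-SSMW

The server takes long steps on a surrogate and asks the devices how their gradients actually changed. If the surrogate predicted the change well, then the step was useful and little error remains to be corrected. If it predicted badly, then the reply moves the surrogate toward the true mixture, which can happen only a limited number of times.

The parameters are a radius $R$, integer subspace dimensions $1\le l,l_i\le d$, an epoch length $1\le K\le D:=\lceil d/l\rceil$ and a batch size $b$. The value $b=\infty$ means exact local gradients. Set

$$M=2LR,\qquad J=\lceil\sqrt T\rceil,\qquad \rho=1/\sqrt{dT},\qquad s(t)=K\lfloor t/K\rfloor .$$

Split the coordinates into $D$ blocks of size at most $l$, and let $I_1,I_2,\dots$ run through them cyclically. Let $[\cdot]$ denote independent unbiased rounding of each entry to an adjacent multiple of $\rho$.

For a distribution $\mu$, a map $a:\mathcal X\to\mathbb R^d$, a vector $u\in\{\pm1\}^d$ and a number $y$, the routine $\mathrm{Update}(\mu;a,u,y)$ computes

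$$p=\sum_\xi\mu(\xi)a(\xi),\qquad r=y-u^Tp,\qquad \mu'(\xi)\propto\mu(\xi)\exp\big(r\,u^Ta(\xi)/256\big).$$

It replaces $\mu$ by $\mu'$ and returns $p+ru$.

---
**Algorithm 1** FL-SSMW

1. **Device $i$, $\forall i$:** Send $h_{0,i}=[\nabla f_i(x_0)/M]$, one block at a time.
2. **Server:** Set $g_0=M\sum_iw_ih_{0,i}$ and $z_{0,J}=x_0$. Let all $\mu_i$ and $\nu_i$ be uniform on $\mathcal X$.
3. **For** $t=1,\dots,T$, perform Steps 4–8.
4. **Server:** Define $V_t(x)=g_{t-1}+\sum_iw_i\big(\nabla F_{\mu_i}(x)-\nabla F_{\mu_i}(x_{t-1})\big)$. Starting from $z_{t,0}=z_{t-1,J}$, and with $0/0=0$, compute
$$z_{t,j+1}=z_{t,j}-\frac RJ\frac{V_t(z_{t,j})}{\|V_t(z_{t,j})\|},\qquad j=0,\dots,J-1.$$
5. **Server:** Set $x_t=z_{t,j}$ for a uniform $j\in\{0,\dots,J-1\}$. Send $x_t$ and an independent uniform $P_{t,i}\in\{\pm1\}^{d\times l_i}$ to Device $i$. Write $a_t(\xi)=(\nabla F(x_t;\xi)-\nabla F(x_{t-1};\xi))/M$.
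6. **Device $i$, $\forall i$:** Let $v_{t,i}$ be the average of $a_t$ over $b$ independent uniform local samples. Send $y_{t,i}=[P_{t,i}^Tv_{t,i}]$, and send $h_{t,i}=[\nabla f_i(x_{s(t)})/M]$ restricted to $I_t$.
7. **Server:** For each $i$, apply Update with $a_t$ to $\mu_i$, using the first column of $P_{t,i}$ and the first entry of $y_{t,i}$. Apply it to $\nu_i$ with all $l_i$ columns and entries in turn, and let $\hat v_{t,i}$ be the average of these $l_i$ returned vectors. Set $q_t=M\sum_iw_i\hat v_{t,i}$.
8. **Server:** Set $g_t=g_{t-1}+q_t$ outside $I_t$, and $g_t=M\sum_iw_ih_{t,i}+\sum_{\tau=s(t)+1}^tq_\tau$ on $I_t$.
9. **Output:** $\hat x=x_t$, with $t$ uniform among the $\lceil T/2\rceil$ rounds having the smallest $\|V_t(x_t)\|$.
---

Device $i$ uploads at most $l+l_i$ numbers per round. As in FL-SSVRG, it computes one full gradient per epoch and stores $O(Kl)$ of its entries. We use the following assumptions.

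**Assumption 1.** *$F(\cdot;\xi)$ is $L$-smooth for every $\xi$.*

**Assumption 2.** *$f(x_0)-\inf f\le\Delta$.*

**Assumption 3.** *For each $i$ there is a distribution $\mu_i^*$ on $\mathcal X$ such that $f_i-F_{\mu_i^*}$ is $\delta$-smooth.*

**Remark 1.** Assumption 3 always holds with $\delta=2L$, even for a one-point alphabet. If $\mathcal X$ contains every value that a stored data point can take, it holds with $\delta=0$, because $\mu_i^*$ can be the empirical distribution of Device $i$. One may also take $\mathcal X$ to be a public dataset. In that case $\delta$ measures the mismatch that remains after the best reweighting.

**Theorem 1.** *Suppose that Assumptions 1–3 hold. Define*

$$\Lambda(s)=\min\Big\{s,\ 1+H+s\Big(\frac{\delta^2}{L^2}+\frac1b\Big)\Big\},\qquad \Gamma^2=\Lambda(T)+\frac{d^2}{l}\sum_{i=1}^n\frac{w_i^2\Lambda(l_iT)}{l_i^2}.$$

*Then Algorithm 1 with $R=\big(\Delta/(L\Gamma\sqrt T)\big)^{1/2}$ satisfies*

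$$\mathbb E\|\nabla f(\hat x)\|^2\le \frac{CL\Delta\,\Gamma}{T^{3/2}}.\tag{2}$$

*In particular, if $w_i=1/n$, $l_i=l$, $\delta=0$ and $b\ge lT/H$, then*

$$\mathbb E\|\nabla f(\hat x)\|^2\le CL\Delta\left(\frac{\sqrt{\min\{T,H\}}}{T^{3/2}}+\frac{d\sqrt{\min\{lT,H\}}}{\sqrt n\,(lT)^{3/2}}\right).\tag{3}$$

The proof rests on the next lemma. It shows that a single projection reduces relative entropy in proportion to the full squared prediction error, with no factor $1/d$.

**Lemma 1.** *Let $\|a(\xi)\|\le1$ for all $\xi$ and $\|v\|\le1$. Let $u$ be uniform on $\{\pm1\}^d$ and $y=[u^Tv]$. For a distribution $\mu$ of full support and any distribution $\mu^*$, put $e=v-\mathbb E_\mu a$ and $e^*=v-\mathbb E_{\mu^*}a$. Then $\mathrm{Update}(\mu;a,u,y)$ satisfies*

$$\mathbb E[p+ru]=v,\qquad \mathbb E\|p+ru-v\|^2\le d(\|e\|^2+\rho^2),\tag{4}$$

$$\|e\|^2\le1024\big(\mathrm{KL}(\mu^*\|\mu)-\mathbb E\,\mathrm{KL}(\mu^*\|\mu')\big)+2\|e^*\|^2+\rho^2.\tag{5}$$

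*Proof.* We have $r=u^Te+\varsigma$, where $\mathbb E[\varsigma\mid u]=0$ and $|\varsigma|\le\rho\le1$. Hence $\mathbb E[ru]=e$ and $\mathbb Er^2\le\|e\|^2+\rho^2$, which gives (4).

Let $\theta=1/256$ and $X(\xi)=\theta r\,u^T(a(\xi)-p)$. Then

$$\mathrm{KL}(\mu^*\|\mu')-\mathrm{KL}(\mu^*\|\mu)=-\theta r\,u^T(e-e^*)+\log\mathbb E_\mu\exp(X).$$

The first term has expectation $-\theta e^T(e-e^*)\le-\frac\theta2\|e\|^2+\frac\theta2\|e^*\|^2$. Since $\mathbb E_\mu X=0$, the second term is at most $\sum_{k\ge2}\mathbb E_\mu|X|^k/k!$.

Rademacher sums obey $\mathbb E(u^Tw)^{2k}\le2^kk!\|w\|^{2k}$. As $\|a(\xi)-p\|\le2$, the Minkowski and Cauchy–Schwarz inequalities give

$$\mathbb E|X(\xi)|^k\le k!\,\big(4\theta(\|e\|+\rho)\big)^k.$$

Here $4\theta(\|e\|+\rho)\le12\theta\le1/2$. The expected second term is therefore at most $64\theta^2(\|e\|^2+\rho^2)=\frac\theta4(\|e\|^2+\rho^2)$. Adding the two bounds and rearranging proves (5). □

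*Proof of Theorem 1.* We first bound the learning error. Since $\|x_t-x_{t-1}\|\le2R$, we have $\|a_t(\xi)\|\le1$. Conditionally on the history up to the choice of $x_t$, the vector $v_{t,i}$ has mean

$$\bar v_{t,i}=(\nabla f_i(x_t)-\nabla f_i(x_{t-1}))/M$$

and variance at most $1/b$. By Assumption 3, every update for Device $i$ has $\mathbb E\|e^*\|^2\le\delta^2/L^2+1/b$.

Each column is independent of the batch and of the distribution that it updates, so Lemma 1 applies conditionally. Sum (5) over the first $s\le dT$ updates of one distribution. The initial relative entropy is at most $H$, and $s\rho^2\le1$. Together with the trivial bound $\|e\|\le2$, this gives

$$\sum\mathbb E\|e\|^2\le1024\,\Lambda(s).\tag{6}$$

We use (6) with $s=T$ for $\mu_i$ and with $s=l_iT$ for $\nu_i$.

Next we bound $\zeta_t=g_t-\nabla f(x_t)$. Let

$$N_t=q_t-\nabla f(x_t)+\nabla f(x_{t-1})=M\sum_iw_i\big((v_{t,i}-\bar v_{t,i})+(\hat v_{t,i}-v_{t,i})\big).$$

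Reveal the randomness device by device, first the batch and then each column with its rounding. The batch errors and the errors $p+ru-v_{t,i}$ are then martingale differences, so they are orthogonal. By (4) and (6),

$$\sum_t\mathbb E\|N_t\|^2\le M^2\sum_iw_i^2\Big(\frac Tb+\frac{d\,(1024\Lambda(l_iT)+1)}{l_i^2}\Big)\le CM^2d\sum_i\frac{w_i^2\Lambda(l_iT)}{l_i^2}.\tag{7}$$

The last step uses $\Lambda(l_iT)\ge\max\{1,l_iT/b\}$ and $l_i\le d$.

By Step 8, each coordinate of $\zeta_t$ is a rounding error of size at most $M\rho$, plus that coordinate of $\sum_{\tau=t'+1}^tN_\tau$. The index $t'$ depends deterministically on $t$ and the coordinate, and $t-t'\le D+K\le4d/l$. Orthogonality in time gives

$$\sum_{t=0}^{T-1}\mathbb E\|\zeta_t\|^2\le2M^2+\frac{8d}l\sum_t\mathbb E\|N_t\|^2.\tag{8}$$

With $\mu_i$ as it stands in Step 4,

$$V_t(x_t)-\nabla f(x_t)=\zeta_{t-1}+M\sum_iw_i(\mathbb E_{\mu_i}a_t-\bar v_{t,i}).$$

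Jensen's inequality gives $\mathbb E\|\mathbb E_{\mu_i}a_t-\bar v_{t,i}\|^2\le\mathbb E\|\mathbb E_{\mu_i}a_t-v_{t,i}\|^2$, which is the error bounded in (6). Convexity of the squared norm and (6)–(8) now yield

$$\mathcal E:=\sum_{t=1}^T\mathbb E\|V_t(x_t)-\nabla f(x_t)\|^2\le CL^2R^2\Gamma^2.\tag{9}$$

We turn to the descent. By smoothness,

$$f(z_{t,j+1})\le f(z_{t,j})-\frac RJ\|V_t(z_{t,j})\|+\frac RJ\|V_t(z_{t,j})-\nabla f(z_{t,j})\|+\frac{LR^2}{2J^2}.$$

Summing along the whole path gives

$$A:=\frac1{TJ}\sum_{t,j}\|V_t(z_{t,j})\|\le\frac\Delta{RT}+\frac1{TJ}\sum_{t,j}\|V_t(z_{t,j})-\nabla f(z_{t,j})\|+\frac{LR}{2J}.$$

Because $x_t$ is uniform on the path of round $t$, the middle term has second moment at most $\mathcal E/T$.

Let $A'=\frac1T\sum_t\|V_t(x_t)\|$. The map $V_t$ is $L$-Lipschitz, so $A'-A$ is an average of $T$ martingale differences bounded by $LR$. With (9) and $\Gamma\ge1$, we get

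$$\mathbb E(A')^2\le C\Big(\frac{\Delta^2}{R^2T^2}+\frac{L^2R^2\Gamma^2}T\Big)\le\frac{CL\Delta\Gamma}{T^{3/2}}.$$

Every round eligible in Step 9 has $\|V_t(x_t)\|\le2A'$ and is selected with probability at most $2/T$. Therefore $\mathbb E\|\nabla f(\hat x)\|^2\le8\,\mathbb E(A')^2+4\mathcal E/T$, which proves (2). Substituting the stated parameters gives (3). □

Since $\Lambda(s)\le s$, equal weights and $l_i=l$ always give the bound $CL\Delta(1+d/(l\sqrt n))/T$, even for $b=1$. In the setting of (3), the compression term gains a further factor $\sqrt{lT/H}$ once $lT\ge H$. The bounds do not involve the dataset sizes $m_i$. We use the output rule of Step 9 because an average of squared gradient norms that includes $x_0$, as in [1], cannot decay faster than $1/T$ in general.

The gain does not come from packing information into real numbers. Let $G\ge\max_i\|\nabla f_i(x_0)\|$. All transmitted numbers are multiples of $\rho$ of size at most $1+\sqrt d+(G+LRT)/M$. Moreover, $\Gamma^2\le2d^2T$ implies $M\ge\sqrt{L\Delta/(dT)}$. So each number needs only

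$$B=O\big(\log(2dT)+\log(1+G/\sqrt{L\Delta})\big)$$

bits. We now evaluate the two transmission schemes of [1] in the setting of (3), with $n\le d^2$.

### A. Time Sharing

Suppose that devices transmit one at a time and that Device $i$ has rate $r_i$. For any integer $1\le l\le(d/\sqrt n)^{2/3}$, (3) is at most $CL\Delta\,d\sqrt H/(\sqrt n(lT)^{3/2})$. The total uplink time needed to reach $\varepsilon$ is therefore

$$O\left(B\Big(d+H^{1/3}\Big(\frac{dL\Delta}{\sqrt n\,\varepsilon}\Big)^{2/3}\Big)\sum_{i=1}^n\frac1{r_i}\right).$$

All such $l$ give the same order of uplink time, and the largest needs the fewest rounds.

### B. Channel Sharing

If the devices divide a common channel equally, the uplink time is the total number of bits divided by the capacity. For the same choices of $l$, this total is

$$O\left(B\Big(nd+H^{1/3}\Big(\frac{ndL\Delta}{\varepsilon}\Big)^{2/3}\Big)\right).\tag{10}$$

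## IV. Optimality of FL-SSMW

We call a randomized method *gradient-based* if each device accesses its data only through at most $Q\ge1$ calls of the following two kinds.

- An exact call at $x$ returns $f_i(x)$ and $\nabla f_i(x)$.
- A stochastic call at $(x,x')$ draws a fresh uniform local sample and returns its loss and gradient at both points.

Devices choose their call points adaptively, and their messages are arbitrary functions of what they have seen. Everyone knows $F$ and $\mathcal X$, and the server may broadcast everything it receives. This class allows local steps, error feedback and arbitrary compressors. It contains FL-SSVRG, MARINA, DASHA and FL-SSMW.

We consider two budgets. With a budget of $U$ bits, the server repeatedly selects a device to send one bit, at most $U$ times. With a budget of $T$ rounds, the devices in each round first make calls and then send messages of unlimited length.

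**Theorem 2.** *Let $n\ge2$, $w_i=1/n$, $x_0=0$ and $H\ge Cd$. In each case below there are an $L$-smooth loss $F$ and an alphabet $\mathcal X$ with $|\mathcal X|\le e^H$ that have the following property. For every gradient-based method within the budget, there are datasets in $\mathcal X$ satisfying Assumption 2 on which the stated inequality holds with probability at least $1/2$.*

*(a) For a budget of $U\ge nd$ bits and $d\ge C\log^2(QU)$,*

$$\|\nabla f(\hat x)\|^2\ge\frac{L\Delta}{C\log U}\min\Big\{\frac{d\sqrt n}{U},\ \frac{nd\sqrt H}{U^{3/2}}\Big\}.$$

*(b) For a budget of $T$ rounds and $d\ge C\log^2(nQT)$,*

$$\|\nabla f(\hat x)\|^2\ge\frac{L\Delta}{C\log^{3/2}(nQT)}\cdot\frac{\sqrt{\min\{T,H\}}}{T^{3/2}}.$$

For $T\ge d/l$, Algorithm 1 uses $O(T)$ rounds and $O(nlTB)$ bits. Part (b) then matches the first term of (3), and part (a) matches the second, up to logarithmic factors.

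The hard function has $S=2^h$ stages that must be solved in order. Solving a stage means finding a hidden target, which reveals a key to the next stage. We construct this function, realize it by datasets, and bound the probability of finding a target early. Auxiliary notation below is local to this section.

### A. The Hard Function

We use blocks $y_0\in\mathbb R^{d_0}$ and $y_1,\dots,y_h\in\mathbb R^k$, where $k\le d_0$ and $d_0+hk\le d$. Any remaining coordinates are ignored. For a block $y$ and a unit vector $u$, put

$$r(y)=\sqrt{1+\|y\|^2},\qquad v(y)=y/r(y),\qquad c_u(y)=u^Tv(y).$$

Then $\nabla r=v$, $\|\nabla^2r\|\le1/r$, $\nabla c_u=(u-c_uv)/r$ and $\|\nabla^2c_u\|\le C/r^2$.

*Keys.* Hoeffding's inequality and greedy selection give a set $\mathcal U\subset\{\pm1/\sqrt k\}^k$ with $|\mathcal U|\ge e^{k/32}$ and pairwise inner products at most $1/4$. The *cones* $\{c_u\ge0.8\}$ are disjoint, since $\|u+u'\|\le\sqrt{2.5}<1.6$ for distinct keys.

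*Targets.* Let $\gamma=10^{-4}$. A maximal subset of $[-0.1,0.1]^{d_0}/\sqrt{d_0}$ with pairwise distances above $4\gamma$ has, by volume comparison, at least $(20\gamma\sqrt{2\pi e})^{-d_0}\ge100^{d_0}$ points. Let $\mathcal P$ consist of $100^{d_0}$ of them.

Let $W_j=30\cdot2^{j/2}$. Fix the following smooth functions.

- The bump $\lambda_p(y_0)\in[0,1]$ is nonincreasing in $\|y_0-p\|$. It equals $1$ up to distance $\gamma$ and $0$ from distance $2\gamma$.
- The radial map $\tau(y_0)$ is the identity on the unit ball, is $1$-Lipschitz, and satisfies $\|\tau\|\le2$.
- The function $\chi(c)$ increases from $0$ to $1$ on $[0.85,0.9]$ and is constant on either side.
- The function $\alpha_j(r)$ decreases from $1$ to $0$ on $[W_j,2W_j]$, and $\beta_j(r)$ increases from $0$ to $1$ on $[3W_j,4W_j]$. Both are fixed profiles of $r/W_j$, constant on either side of these intervals.
- The function $\psi_j$ is $0$ on $(-\infty,0]$ and constant on $[W_j+1,\infty)$. It satisfies $0\le\psi_j'\le10$, with $\psi_j'=10$ on $[1,W_j]$.

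We choose them with first and second derivatives bounded by absolute constants. Set $A=16000$, $E_0=2+2A$ and $E_j=2E_{j-1}+10(W_j+1)$. Then $E_j\le C2^j$. Define

$$\Omega_{j,u}=E_{j-1}\,\chi(c_u)(1-\alpha_j(r))+\psi_j\big(r(c_u-0.8)\big).$$

This function of $y_j$ is supported in the cone of $u$.

Take a complete binary tree with leaves $1,\dots,S$ from left to right, at level $0$. Let *node $t$* be the lowest common ancestor of leaves $t$ and $t+1$, and let $j(t)$ be its level. Choose $u_t\in\mathcal U$, $p_t\in\mathcal P$ and $\bar p_t$ with $\|\bar p_t-p_t\|\le\gamma/2$. Leaf $t$ carries the function

$$\Phi=-1-\bar p_t^T\tau(y_0)-A\lambda_{p_t}(y_0)\big(1+c_{u_t}(y_{j(t)})\big).\tag{11}$$

We call the second term the *pointer* and the third the *lock*. Leaf $S$ has no lock. A node at level $j$ with key $u$, whose children carry $\Phi^{\rm L}$ and $\Phi^{\rm R}$, carries

$$\Phi=\alpha_j(r)\Phi^{\rm L}+\chi(c_u)\beta_j(r)\Phi^{\rm R}-\Omega_{j,u},\tag{12}$$

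where $r$ and $c_u$ are evaluated at $y_j$. Finally, let

$$\Psi_0=\tfrac12\|y_0\|^2+\sum_{j=1}^hr(y_j),\qquad\Psi=\Psi_0+\Phi_{\rm root}.$$

**Lemma 2.** *We have $\Psi(0)-\inf\Psi\le E_h\le CS$. If $\|\nabla\Psi(y)\|<\gamma/2$, then $y_1$ lies in the cone of $u_{S-1}$.*

*Proof.* Every function at level $j$ takes values in $[-E_j,0]$. This follows by induction from (12), since $\alpha_j$ and $\beta_j$ have disjoint supports. As $\Psi_0$ is minimized at $0$, the first claim follows.

Now let $\|\nabla\Psi(y)\|<\gamma/2$. We descend from the root. At a node of level $j$ with key $u$, abbreviate $r=r(y_j)$, $v=v(y_j)$ and $c=c_u(y_j)$. Move left if $r<20$. Move right if $r>4W_j$ and $c>0.9$. In either case, near $y$ the function of the node equals that of the chosen child plus a function of $y_j$ alone. We show that one of these moves is always available.

The function $\Phi^{\rm R}$ does not depend on $y_j$. The function $\Phi^{\rm L}$ depends on $y_j$ only through the lock of its last leaf. This contributes $-\kappa(1+c)$, with $\kappa\ge0$ independent of $y_j$. At a node that we have reached, it follows that

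$$\nabla_{y_j}\Psi=av-\psi_j'(u-0.8v)-b(u-cv),\tag{13}$$

where

$$a=1+\alpha_j'(\Phi^{\rm L}+\chi E_{j-1})+\chi\beta_j'\Phi^{\rm R},\qquad b=\frac{\alpha_j\kappa+\chi'\big(E_{j-1}(1-\alpha_j)-\beta_j\Phi^{\rm R}\big)}r\ge0.$$

Suppose that neither move is available. Then $r\ge20$, so $\|v\|^2\ge0.9975$. There are three cases.

1. Suppose $c\le0.85$, or $r>4W_j$ and $c\le0.9$. Then $a\ge1$. If $c\le0$, then $\psi_j'=0$ and the inner product of (13) with $v$ is at least $\|v\|^2$. If $c>0$, the component of (13) orthogonal to $u$ is $(a+0.8\psi_j'+bc)(v-cu)$. Its norm is at least $\sqrt{0.9975-0.81}>0.4$.
2. Suppose $r\le4W_j$ and $0.85<c\le0.9$. Then $\psi_j'=10$. The component of (13) orthogonal to $v$ has norm at least $10\sqrt{1-c^2/\|v\|^2}>4$.
3. Suppose $r\le4W_j$ and $c>0.9$. Then $\psi_j'=10$, and $\chi=1$ gives $a\le1$. The inner product of (13) with $u$ is at most $1-10(0.2)=-1$.

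Each case contradicts $\|\nabla\Psi(y)\|<\gamma/2$. So we reach some leaf $t$.

If $\|y_0\|\ge1$, then $\|\nabla_{y_0}\Psi\|\ge1-\|\bar p_t\|>0.8$. Hence $\|y_0\|<1$. There the gradient of the lock in $y_0$ is a nonnegative multiple of $y_0-p_t$, so

$$(y_0-p_t)^T\nabla_{y_0}\Psi\ge\|y_0-p_t\|\big(\|y_0-p_t\|-\gamma/2\big).$$

It follows that $\|y_0-p_t\|<\gamma$ and $\lambda_{p_t}(y_0)=1$.

If $t<S$, the descent moved left at node $t$. At that node $r<20$, $a=1$ and $\kappa=A$. Since $1-c^2\ge1/r^2$, the inner product of (13) with $u_t$ is at most $1-A/r^3\le-1$, which is again a contradiction. Therefore $t=S$. The last move was then to the right at node $S-1$, which has level $1$. □

### B. Realization by Datasets

Define the gates $g_{j,0}=\alpha_j(r(y_j))$ and $g_{j,u}=\chi(c_u(y_j))\beta_j(r(y_j))$ for $u\in\mathcal U$. For fixed $j$ their supports are disjoint. For a word $\omega=(\omega_h,\dots,\omega_{j+1})$ over $\{0\}\cup\mathcal U$, let $\Pi_\omega=\prod_{i>j}g_{i,\omega_i}$.

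Let $(\phi_s)$ be the following finite list of *features*, which does not depend on the hidden choices.

- For each $j\ge1$, each word of length $h-j$ and each $u\in\mathcal U$, include $\Pi_\omega\Omega_{j,u}$.
- For each word of length $h$, include $\Pi_\omega$ and the coordinates of $\Pi_\omega\tau(y_0)/\sqrt{d_0}$.
- For each word of length $h$ containing a zero, let $j$ be its lowest zero level. For each $p\in\mathcal P$, include $A\Pi_\omega\lambda_p$ and the coordinates of $A\Pi_\omega\lambda_pv(y_j)/\sqrt k$.

Expanding (11) and (12) writes $\Phi_{\rm root}$ as a linear combination of features. The word of a vertex records $0$ for each left move and the key for each right move. The pointer of leaf $t$ has coefficient vector $-\sqrt{d_0}\,\bar p_t$. There are at most $S(k+3)$ other nonzero coefficients, all equal to $\pm1$.

For every sign vector $\sigma$, the function $\sum_s\sigma_s\phi_s$ is $Ch$-smooth. Indeed, near any point at most one word of each length, one $\Omega_{j,u}$ per level and one bump contribute. A gate at level $i$ has gradient at most $C/W_i$ and Hessian at most $C/W_i^2$. Summing geometric series gives $\|\nabla\Pi_\omega\|\le C/W_j$ and $\|\nabla^2\Pi_\omega\|\le C/W_j^2$ for words of length $h-j$. The value, gradient and Hessian of $\Omega_{j,u}$ are at most $CW_j^2$, $CW_j$ and $C$. So each level $j\ge1$ adds at most $C$ to the Hessian. The leaves also add at most $C$, because the factors $1/\sqrt{d_0}$ and $1/\sqrt k$ turn sign vectors into unit vectors.

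Call a feature *active* at $y$ if $y$ is in its closed support. An active set has at most $h+d_0+k+2$ elements. There are at most $(|\mathcal U|+2)^{2h}(|\mathcal P|+1)$ distinct active sets. Let $\mathcal S$ consist of all subsets of unions of two active sets. Then $|\mathcal S|\le e^{Cd}$, and the hypothesis on $H$ ensures $|\mathcal S|\le e^{H/8}$.

We now draw a random instance. Divide the devices into $N\in\{2,n\}$ groups of sizes $n_g\ge n/(2N)$, and let $\vartheta=\lceil\sqrt N\rceil$. Independently for each $t$, draw $u_t\in\mathcal U$ and $p_t\in\mathcal P$ uniformly and independently. Then draw $z_{t,1},\dots,z_{t,N}$ uniformly from $[-1,1]^{d_0}$, conditioned on

$$\sum_gz_{t,g}=\vartheta\sqrt{d_0}\,p_t.\tag{14}$$

Round each coordinate to a fixed finite rational grid in $[-1,1]$, with error at most $\gamma/(2N)$. Call the result $\tilde z_{t,g}$, and let $\bar p_t=\sum_g\tilde z_{t,g}/(\vartheta\sqrt{d_0})$. Then $\|\bar p_t-p_t\|\le\gamma/2$.

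Fix a rational $\eta$ with

$$\eta_*/2\le\eta\le\eta_*:=\min\Big\{\frac12,\sqrt{\frac H{32Sd_0}}\Big\},$$

and put $\eta_0=\eta\vartheta/N\in[\eta/\sqrt N,\eta]$.

For Device $i$ in group $g$, define a coefficient vector $\theta_i$ as follows. Its pointer coefficients at leaf $t$ are $-\eta\frac n{Nn_g}\tilde z_{t,g}$. Its other coefficients are $\eta_0$ times those of $\Phi_{\rm root}$. Then

$$\frac1n\sum_i\sum_s\theta_{i,s}\phi_s=\eta_0\Phi_{\rm root},\qquad\|\theta_i\|_\infty\le1,\qquad\|\theta_i\|^2\le8Sd_0\eta^2\le\frac H4.$$

Define the loss

$$F(y;\sigma)=\frac{\eta_0}2\Psi_0(y)+\sum_s\sigma_s\phi_s(y).$$

Let $\mathcal D_\theta$ be the equal mixture of the uniform distribution on sign vectors and the product distribution with mean $\theta$. If the data of Device $i$ have law $\mathcal D_{\theta_i}$, then $f=\eta_0\Psi/2$. We call this the *ideal instance*. Its alphabet is too large, and the next lemma reduces it.

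**Lemma 3.** *There is an alphabet $\mathcal X$ of at most $e^H$ sign vectors with the following property. With probability at least $3/4$ over the random instance, there are datasets in $\mathcal X$ for which every call has exactly the same distribution of answers as in the ideal instance. The dataset size can be chosen independently of the instance.*

*Proof.* The answer to a call depends only on the signs of the features active at its one or two points. It therefore suffices to match the moments $\mathbb E\prod_{s\in I}\sigma_s$ for all $I\in\mathcal S$.

Fix $\theta=\theta_i$, and let $m_\theta$ be the vector of these moments under $\mathcal D_\theta$. Relative to the uniform distribution, $\mathcal D_\theta$ has density

$$w(\sigma)=\tfrac12+\tfrac12\prod_s(1+\theta_s\sigma_s)\ge\tfrac12,$$

and $\mathbb Ew^2\le e^{\|\theta\|^2}\le e^{H/4}$.

Draw $X=\lfloor e^H\rfloor$ independent uniform sign vectors. Let $Z$ be the $X\times|\mathcal S|$ matrix of their products $\prod_{s\in I}\sigma_s$, and let $\mathbf w$ be the vector of their densities. Put $\Sigma=Z^TZ/X$ and $\mathbf e=m_\theta-Z^T\mathbf w/X$. Computing variances gives

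$$\mathbb E\|\Sigma-\mathbf I\|_F^2\le|\mathcal S|^2/X,\qquad\mathbb E\|\mathbf e\|^2\le|\mathcal S|e^{H/4}/X.$$

By Markov's inequality, $\|\Sigma-\mathbf I\|\le1/2$ and $\|\mathbf e\|^2\le1/(16|\mathcal S|)$, except with probability $40e^{-H/2}$.

On this event every entry of $Z\Sigma^{-1}\mathbf e$ has absolute value at most $1/2$. So $\mu=(\mathbf w+Z\Sigma^{-1}\mathbf e)/X$ is nonnegative and satisfies $Z^T\mu=m_\theta$. It sums to one because $\emptyset\in\mathcal S$. Its entries are rational, so it is the empirical distribution of a finite dataset.

The probability of failure for some device is at most $40ne^{-H/2}\le1/4$. By Fubini's theorem, some fixed draw of the alphabet has the claimed property. Only finitely many $\theta_i$ can occur, so one dataset size serves for all of them. □

### C. The Cost of Finding a Target

For a random vector $Y\in\mathbb R^{d_0}$, let $\mathsf M(Y)$ be the essential supremum of its density. Bobkov and Chistyakov [16, Theorem 1] proved that independent random vectors satisfy

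$$\mathsf M\Big(\sum_gY_g\Big)^{-2/d_0}\ge\frac1e\sum_g\mathsf M(Y_g)^{-2/d_0}.\tag{15}$$

**Lemma 4.** *Let $(p,z_1,\dots,z_N)$ be distributed as in (14). Partition $([-1,1]^{d_0})^N$ into at most $2^{Nd_0}$ measurable product sets $A^\pi=\prod_gA^\pi_g$, and let $\pi$ index the set containing $(z_g)_g$. Fix $g$. For every measurable list $\mathcal L(\pi,z_g)\subset\mathcal P$ of size at most $q$,*

$$\Pr\big(p\in\mathcal L(\pi,z_g)\big)\le q\,(0.3)^{d_0}.$$

*Proof.* Let $P_0$ be the unconditioned uniform law, and let $\varphi$ be the density of $\sum_gz_g/\sqrt N$ under $P_0$. Each coordinate of this sum has variance $1/3$ and an even log-concave density $\varphi_1$. By (15) in dimension one, $\varphi_1\le\sqrt e/2\le5/6$. Chebyshev's inequality then gives

$$\tfrac23\le\int_{-1}^1\varphi_1\le\tfrac13+2\varphi_1(1/5).$$

Thus $\varphi\ge6^{-d_0}$ on $[-1/5,1/5]^{d_0}$. This cube contains $p^\sharp=\vartheta\sqrt{d_0/N}\,p$ for every $p\in\mathcal P$.

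Under (14) each $z_g$ has a density, so we may discard product sets with $P_0(A^\pi)=0$. Write $a_\pi=\prod_{g'\ne g}P_0(A^\pi_{g'})$. Let $\varphi_\pi$ be the density of $\sum_{g'\ne g}z_{g'}/\sqrt N$ when the $z_{g'}$ are independent and uniform on $A^\pi_{g'}$. By (15) and the inequality between arithmetic and geometric means,

$$\varphi_\pi\le(e/2)^{d_0/2}a_\pi^{-1/(N-1)}\quad\text{almost everywhere.}$$

The probability in the lemma equals

$$\frac1{|\mathcal P|}\sum_\pi\int_{A_g^\pi}\ \sum_{p\in\mathcal L(\pi,z)}\frac{a_\pi\,\varphi_\pi(p^\sharp-z/\sqrt N)}{\varphi(p^\sharp)}\,dP_0(z),$$

which is at most

$$\frac q{|\mathcal P|}\big(6\sqrt{e/2}\big)^{d_0}\sum_\pi P_0(A^\pi)^{1-1/(N-1)}.$$

By Hölder's inequality, the last sum is at most $2^{Nd_0/(N-1)}\le4^{d_0}$. The claim follows from $24\sqrt{e/2}<30$ and $|\mathcal P|=100^{d_0}$. □

### D. Proof of Theorem 2

Let $k=\lceil32\log(20nQS^2)\rceil$, and choose the remaining parameters as follows.

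- In case (a), take $N=n$ and $d_0=\lfloor d/2\rfloor$. Let $S$ be the least power of two with $S\ge U/(nd_0)+2$. A *phase* consists of $nd_0$ consecutive bits, or fewer at the end, together with the calls that precede them.
- In case (b), take $N=2$ and $d_0=k$. Let $S$ be the least power of two with $S\ge T+1$. A phase is one round.

The hypotheses on $d$ ensure $k\le d_0$ and $d_0+hk\le d$. There are at most $S-1$ phases.

Run the method on the ideal instance, extending it arbitrarily within its budgets wherever it is undefined. Fix its random coins and the independent coins used to generate stochastic answers. Every answer to Device $i$ is then a function of the entries of $\theta_i$ that are active at the called points.

Define a *truncated run* as follows. In phase $t$, retain only the coefficients of nodes $1,\dots,t-1$, of leaves $1,\dots,t-1$, and of the constant and pointer of leaf $t$. Set all other coefficients to zero. The words of the retained features involve only $u_1,\dots,u_{t-1}$. Answers to group $g$ thus depend only on earlier stages and on $z_{t,g}$.

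Call a point *bad in phase $t$* if $\|y_0-p_t\|\le2\gamma$, or if $y_{j(t')}$ lies in the cone of $u_{t'}$ for some $t'\ge t$. A removed feature can be active only at a bad point, for the following reasons.

- The lock of leaf $t$ contains the factor $\lambda_{p_t}$.
- The feature of node $t'\ge t$ is supported in the cone of $u_{t'}$.
- The word of leaf $t'>t$ contains the key $u_{t'-1}$ at level $j(t'-1)$.

Consequently, if the truncated run calls no bad point, it coincides with the ideal run.

In the truncated run, the points called in phase $t$ are independent of $u_{t'}$ for $t'\ge t$. Since the cones are disjoint, a given point hits the cone of such a key with probability at most $e^{-k/32}$. The same bound holds for the output and the cone of $u_{S-1}$.

For the target $p_t$, condition on all earlier stages. This fixes the state of every party at the start of phase $t$. In case (a), each bit is a function of the earlier bits and of its sender's $z_{t,g}$. The transcripts of the phase therefore partition the inputs into at most $2^{Nd_0}$ product sets. In case (b), all calls precede the messages, so we use the trivial partition.

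In both cases, the points called by one device are determined by the cell of the partition and by its own $z_{t,g}$. There are at most $2Q$ of them, and each is within $2\gamma$ of at most one target. By Lemma 4, one of them is within $2\gamma$ of $p_t$ with probability at most $2Q(0.3)^{d_0}$.

By a union bound, the probability of a bad call or of an output in the last cone is at most

$$2nQS^2e^{-k/32}+2nQS(0.3)^{d_0}+e^{-k/32}\le5nQS^2e^{-k/32}\le\tfrac14.$$

Combine this with Lemmas 2 and 3. With probability at least $1/2$, the instance is realized by datasets in $\mathcal X$ and the output satisfies $\|\nabla\Psi\|\ge\gamma/2$. Hence, on some fixed realized instance, the output satisfies this inequality with probability at least $1/2$.

It remains to rescale. The loss is $C_1h$-smooth for an absolute constant $C_1$. Let $L'=L/(C_1h)$ and $\ell^2=2\Delta/(L'\eta_0E_h)$, and replace $F(x;\sigma)$ by $L'\ell^2F(x/\ell;\sigma)$. The new loss is $L$-smooth, and Lemma 2 gives Assumption 2. On the event above,

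$$\|\nabla f(\hat x)\|^2\ge\Big(\frac{L'\ell\eta_0\gamma}4\Big)^2\ge\frac{L\Delta}{ChS\sqrt N}\min\Big\{1,\sqrt{\frac H{Sd_0}}\Big\}.$$

In case (a), substitute $N=n$, $d_0\le d$ and $S\le CU/(nd)$. In case (b), substitute $N=2$, $S\le CT$ and $h,d_0\le C\log(nQT)$. These substitutions give the two claims. □

At the origin only leaf features are active, so $\|\nabla f_i(0)\|\le CL'\ell\eta\le Cn^{1/4}\sqrt{L\Delta}$. On these instances FL-SSMW therefore needs only $B=O(\log(ndT))$ bits per number.

## V. Conclusion

We improved the $O(1/T)$ guarantee of FL-SSVRG to $O(T^{-3/2})$ for a known loss and finite-precision data, while devices still upload only projections of gradients. The leading uplink cost is $\tilde O(H^{1/3}(ndL\Delta/\varepsilon)^{2/3})$, and Theorem 2 shows that this is nearly optimal for gradient-based methods in the stated range.

These are theoretical results about communication, and they have three limitations. First, the fast rate needs large batches or exact local gradients. Second, the server's work is proportional to $|\mathcal X|$, which is polynomial for a public dataset but exponential in the length of a data point for the complete alphabet. Third, Theorem 2 does not cover methods that read raw data points directly. We leave open whether (10) can be attained in polynomial time.

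## References

[1] Z. Shi and A. Eryilmaz, "Communication-efficient subspace methods for high-dimensional federated learning," in *Proc. MSN*, 2021.

[2] E. Gorbunov, K. Burlachenko, Z. Li, and P. Richtárik, "MARINA: Faster non-convex distributed learning with compression," in *Proc. ICML*, 2021.

[3] A. Tyurin and P. Richtárik, "DASHA: Distributed nonconvex optimization with communication compression, optimal oracle complexity, and no client synchronization," arXiv:2202.01268, 2022.

[4] F. Hanzely, K. Mishchenko, and P. Richtárik, "SEGA: Variance reduction via gradient sketching," in *Proc. NeurIPS*, 2018.

[5] S. Zhu, Z. Huang, Y. Xu, and P. Li, "Subspace optimization for efficient federated learning under heterogeneous data," arXiv:2604.25467, 2026.

[6] H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, and L. Massoulié, "Statistically preconditioned accelerated gradient method for distributed optimization," in *Proc. ICML*, 2020.

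[7] E. M. Chayti and S. P. Karimireddy, "Optimization with access to auxiliary information," arXiv:2206.00395, 2022.

[8] J. Kivinen and M. K. Warmuth, "Exponentiated gradient versus gradient descent for linear predictors," *Information and Computation*, vol. 132, no. 1, pp. 1–63, 1997.

[9] M. Hardt and G. N. Rothblum, "A multiplicative weights mechanism for privacy-preserving data analysis," in *Proc. FOCS*, 2010.

[10] J. Ullman, "Private multiplicative weights beyond linear queries," in *Proc. PODS*, 2015.

[11] A. Cutkosky, H. Mehta, and F. Orabona, "Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion," in *Proc. ICML*, 2023.

[12] R. Jiang, A. Mokhtari, and F. Patitucci, "Improved complexity for smooth nonconvex optimization: A two-level online learning approach with quasi-Newton methods," arXiv:2412.02175, 2024.

[13] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, vol. 184, pp. 71–120, 2020.

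[14] Y. Peng, Z. Tang, and W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," arXiv:2609.00045, 2026.

[15] H. Zhou, C. Liu, and T. Suzuki, "Gradient descent is optimal for nonconvex optimization when $d\ge7$," arXiv:2612.39689, 2026.

[16] S. G. Bobkov and G. P. Chistyakov, "Bounds on the maximum of the density for sums of independent random variables," *Journal of Mathematical Sciences*, vol. 199, no. 2, pp. 100–106, 2014.
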